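# Ranking Temporal-Difference Learning: Stable Off-Policy Control with Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-efficient reinforcement learning (RL) must reuse off-policy data, and both standard ways of doing so can fail. Bootstrapping with function approximation can diverge, and imitating the best trajectories confuses luck with skill. We show that sorting removes both problems. *Ranking temporal-difference learning* (RTD) keeps $N$ value heads, lets each head score one action sampled from the exploration policy, and trains the $i$-th head toward the $i$-th largest score. This control operator is a contraction in the $L^2$ norm of the data. Consequently, RTD converges for every MDP and every set of linear features, without importance weights, target networks or regularization. Its policy competes with every policy whose trajectories the explorer covers, up to the error of approximating one fixed function. For arbitrary function classes, the same operator reduces off-policy control to online regression. The reduction needs no Bellman completeness, and its sample complexity does not depend on the number of states or actions. Conversely, every monotone, affine-equivariant backup either diverges on a one-state MDP or is limited to the benchmark that ranking approaches.

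## 1 Introduction

The number of interactions needed to learn a good policy is a central obstacle in RL, so one wants to learn good policies from data collected by a worse one. $Q$-learning does this by bootstrapping, but with function approximation it can diverge, even when all rewards are zero (Baird, 1995). This is the *deadly triad* (Sutton and Barto, 2018).

The cause is a mismatch of norms. The Bellman optimality operator contracts in the supremum norm, while regression projects in the $L^2$ norm of the data. The mismatch disappears in two classical cases: evaluating the exploration policy, and optimal stopping. In both, temporal-difference (TD) learning converges with arbitrary features, and its error is controlled by the best approximation of a single target (Tsitsiklis and Van Roy, 1997, 1999). To our knowledge, no operator with this property was known for control in general MDPs.

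Lin and Zhou (2019) proposed to avoid the triad by learning ranks. An explorer collects trajectories, those with near-maximal reward are kept, and a supervised learner imitates them. Their analysis assumes that some policy generates the uniform distribution on the kept trajectories. They verify this for certain deterministic MDPs and leave the general case open. Under stochastic dynamics the reward filter is unsound. If one action pays $0.9$ surely and another pays $1$ with probability $0.1$, a high threshold keeps only the second. Is there a ranking of trajectories whose top portion is always the right thing to imitate, and can it be learned stably?

We answer both questions affirmatively. The construction sorts over the agent's choices and averages over the environment's, separately at each rank. It splits the explorer into $N$ policies, ordered from best to worst, whose uniform mixture is the explorer itself. Taken together, the $N$ heads are therefore on-policy, although the top heads are performing control.

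We prove that this operator contracts in the data norm (Theorem 1). It ranks logged trajectories so that the top $1/C$ fraction is exactly the trajectory distribution of a policy (Theorem 2). That policy is near-optimal among all policies with trajectory likelihood ratio at most $C$ (Theorem 3). These facts extend the guarantee of Tsitsiklis and Van Roy to control (Theorem 4), and give a reduction to supervised learning under realizability alone (Theorem 5).

The results have two restrictions. We must be able to sample the explorer's action at a given state, although we never need its probabilities or a simulator. Also, coverage is measured on trajectories. This agrees with the usual state-action notion when the state is the history, as for language agents, but it can be exponentially more demanding otherwise. Theorem 6 shows that the second restriction is unavoidable for a broad class of stable backups.

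## 2 Related works

**Stability of Off-Policy Learning.** Convergence results for approximate $Q$-learning restrict the approximator (Gordon, 1995), tie the features to the explorer (Melo et al., 2008), reach only a local equilibrium (Maei et al., 2010), or regularize the fixed point (Zhang et al., 2021). Reweighting restores stability for evaluating a fixed policy (Sutton et al., 2016; van der Laan and Kallus, 2025). EMaQ (Ghasemipour et al., 2021) and IQL (Kostrikov et al., 2022) back up only actions of the explorer, but with a single head, and the proof of Theorem 6 shows that their backups can diverge. Distributional RL also uses ordered heads (Dabney et al., 2018). It retains the environment's randomness, which we average out.

**RL as Supervised Learning.** The failure of return conditioning under stochastic dynamics is well documented (Brandfonbrener et al., 2022; Russo, 2026). Paster et al. (2022) and Yang et al. (2023) condition instead on statistics that are independent of the environment's randomness, and prove consistency. Our rank is such a statistic, and it also carries an optimality guarantee. For one-step problems, averaging quantiles is known from fair regression (Chzhen et al., 2020) and privacy-preserving signals (Strack and Yang, 2024), and our top policy is best-of-$N$ sampling (see Huang et al., 2025).

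**PAC Analysis of Off-Policy RL.** Regression-based guarantees usually assume that the function class is closed under Bellman backups (Chen and Jiang, 2019). Realizability of ordinary value functions does not suffice (Foster et al., 2022; Jia et al., 2024; Liu et al., 2026). Existing substitutes for closure include a density-ratio class, stronger conditions on the dynamics, and linear realizability of all policies. Appendix A compares them with our result.

## 3 Notations and Problem Setting

We consider an MDP with finite but arbitrarily large state and action spaces $\mathcal S$ and $\mathcal A$. It has transition kernel $P$, initial distribution $\rho$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Policies may be randomized and may have memory. The return is $J(\pi)=\mathbf E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)$.

A horizon $T\ge2$ is a special case. Take $\gamma=1-1/T$ and multiply the reward at step $t<T$ by $\gamma^{T-1-t}$. This scales every return by the same factor $\gamma^{T-1}\ge1/e$.

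The *explorer* is a stationary policy $\mu$, with state kernel $P_\mu$. Its occupancy $d=(1-\gamma)\sum_t\gamma^t\rho P_\mu^t$ satisfies

$$\gamma\, dP_\mu\le d. \tag{1}$$

Table 1 collects the remaining notation.

| Notation | Definition |
|---|---|
| $H$ | The effective horizon $1/(1-\gamma)$. |
| $f=(f_1,\dots,f_N)$ | A score function $\mathcal S\times\mathcal A\to\mathbb R^N$. We call $f_i$ its $i$-th head. |
| $\operatorname{sort}z$ | The decreasing rearrangement $z_{(1)}\ge\dots\ge z_{(N)}$ of $z\in\mathbb R^N$. |
| $\lvert z\rvert^2$ | The normalized square norm $\frac1N\sum_i z_i^2$. |
| $\langle f,g\rangle$ | $\mathbf E_{s\sim d,\,a\sim\mu}\frac1N\sum_i f_i(s,a)g_i(s,a)$. Its seminorm $\lVert f\rVert$ is the *data norm*. |
| $Pv(s,a)$ | The expectation of $v$ at the next state. |
| $p_\pi(\tau_t)$ | The probability of $\tau_t=(s_0,a_0,\dots,s_t,a_t)$ under $\pi$. |

*Table 1: Notations.*

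**Definition 1 (Covered return).** Let $Z_t=p_\pi(\tau_t)/p_\mu(\tau_t)$, which is infinite on trajectories that only $\pi$ can produce. The policy $\pi$ is *$C$-covered* if $Z_t\le C$ for all $t$, almost surely under $\pi$. For an arbitrary policy, put

$$J_C(\pi)=\mathbf E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\mathbf 1\{Z_0,\dots,Z_t\le C\},\qquad J_C^*=\sup_\pi J_C(\pi).$$

Thus $J_C^*\ge J(\pi)$ for every $C$-covered $\pi$. Other policies are credited until their ratio first exceeds $C$.

**Remark 1.** The number $1/C$ plays the role of exploration efficiency in Lin and Zhou (2019). In a deterministic MDP with one initial state, conditioning $\mu$ on a set of trajectories of probability $1/C$ gives a $C$-covered policy.

If all actions have probability at least $\mu_{\min}\in(0,1)$, then $J_C^*$ approaches the unrestricted optimum. Indeed, acting optimally for $L=\lfloor\log C/\log(1/\mu_{\min})\rfloor$ steps and then following $\mu$ is $C$-covered and loses at most $H\gamma^L$.

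## 4 Ranking Bellman Operator

The optimality operator keeps the best score and discards the others. We keep all the scores and change only their order.

**Definition 2 (Ranking Bellman operator).** At state $s$, draw independent *proposals* $b_1,\dots,b_N\sim\mu(\cdot\mid s)$. Define

$$Sf(s)=\mathbf E\operatorname{sort}\big(f_1(s,b_1),\dots,f_N(s,b_N)\big),\qquad \mathcal Rf=r+\gamma PSf,$$

where $r$ is added to every head.

**Theorem 1 (Ranking Contraction Theorem).** *The operator $\mathcal R$ has a unique fixed point $\lambda^*$, and $H\ge\lambda_1^*\ge\dots\ge\lambda_N^*\ge0$. For all score functions $f$ and $g$,*

$$\|\mathcal Rf-\mathcal Rg\|\le\sqrt\gamma\,\|f-g\|, \tag{2}$$

$$\big\langle f-g,\ (f-\mathcal Rf)-(g-\mathcal Rg)\big\rangle\ge\frac{\|f-g\|^2}{2H}. \tag{3}$$

The proof is in Appendix B. No coverage constant appears in (2). We call $\lambda^*$ the *ranked action values*. They depend only on the MDP, $\mu$ and $N$. For $N=1$ we recover $Q^\mu$.

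**Definition 3 (Ranking policy).** Given any score function $f$, the policy $\pi_i^f$ carries an index, initially $i_0=i$. At time $t$ it does the following.

1. Draw proposals $b_1,\dots,b_N$ at $s_t$.
2. Find the head $j$ whose score $f_j(s_t,b_j)$ is the $i_t$-th largest, breaking ties by head number.
3. Play $a_t=b_j$ and set $i_{t+1}=j$.

The policy $\pi^f_{\le k}$ draws $i_0$ uniformly from $\{1,\dots,k\}$.

**Remark 2.** The index acts as a budget. If an action wins even when scored by a low-ranked head, the policy takes it and continues as that head.

## 5 Off-policy control as imitation of top-ranked trajectories

Running Definition 3 backward assigns a rank to each logged trajectory. This rank replaces the reward threshold.

**Definition 4 (Trajectory rank).** Given $f$ and a trajectory $\tau_T$ of the explorer, draw $i_{T+1}$ uniformly from $\{1,\dots,N\}$. For $t=T,\dots,0$, give the logged action $a_t$ to head $i_{t+1}$ and give fresh proposals at $s_t$ to the other heads. Let $i_t$ be the position of head $i_{t+1}$ among the sorted scores. The *rank* of $\tau_T$ is $i_0$.

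**Theorem 2 (Trajectory Ranking Theorem).** *For every MDP, every $f$ and every $T$, the rank of $\tau_T\sim p_\mu$ is uniform. Conditionally on rank $i$, the trajectory is distributed exactly as a trajectory of $\pi_i^f$. Hence the trajectories of rank at most $k$ are on-policy samples of $\pi^f_{\le k}$, and this policy is $(N/k)$-covered.*

The proof is in Appendix C. Even an inaccurate $f$ never selects for luck, so a policy that generates the kept trajectories always exists. On held-out data, these trajectories can be used to evaluate that policy without importance weights, or to distill it by imitation. The accuracy of $f$ determines how good the policy is.

**Theorem 3 (Ranking Performance Theorem).** *For every score function $f$ and every $k\in\{1,\dots,N\}$, with $C=N/k$,*

$$J_C^*\ \ge\ J(\pi^f_{\le k})\ \ge\ J_C^*-2H\sqrt C\,\|f-\lambda^*\|-\frac{H^2}{2\sqrt k}. \tag{4}$$

The proof is in Appendix D. The last term vanishes as $N\to\infty$ at fixed $C$. One score function serves all $k$, so the trade-off between optimality and estimation error can be chosen after training.

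## 6 An algorithmic framework for stable off-policy control

By Theorem 3, it remains to estimate $\lambda^*$ in the data norm. Algorithm 1 does so in two stages.

**Exploration.** The explorer supplies transitions $(s,a,r,s')$ in one of three ways:

- (i) Independently, with $s\sim d$.
- (ii) Along a trajectory that restarts from $\rho$ with probability $1-\gamma$ after each recorded transition.
- (iii) Along one unbroken trajectory, when $P_\mu$ is irreducible and $\rho$ is its stationary distribution. In this case $d=\rho$.

**Supervision.** Each transition produces one label for each head.

> **Algorithm 1: Ranking Temporal-Difference Learning (RTD)**
>
> For the $\ell$-th transition $(s,a,r,s')$, with current score function $f$:
>
> 1. Draw $b_1,\dots,b_N\sim\mu(\cdot\mid s')$ independently.
> 2. Set $Y=r+\gamma\operatorname{sort}\big(f_1(s',b_1),\dots,f_N(s',b_N)\big)$.
> 3. Update $f$ by one of two rules.
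>
> *Linear version.* With $f_{\theta,i}(s,a)=\theta^\top\phi(s,a,i)$, set
> $$\theta\leftarrow\theta+\frac{\alpha_\ell}{N}\sum_i\phi(s,a,i)\big(Y_i-f_{\theta,i}(s,a)\big). \tag{5}$$
>
> *Regression version.* Here $f$ is the current predictor of an online regression oracle, clipped to $[0,H]$. Give the oracle the input $(s,a)$ and the label
> $$y=f(s,a)+2H\big(Y-f(s,a)\big). \tag{6}$$

The heads in (5) may share parameters or have separate ones. With separate heads on $D$ common features, an update takes $O(ND+N\log N)$ time.

**Theorem 4 (Convergence of RTD).** *Take any MDP, explorer and features, and any of the sampling schemes (i)–(iii). Let the step sizes be nonincreasing, with $\sum\alpha_\ell=\infty$ and $\sum\alpha_\ell^2<\infty$. Then the iterates (5) converge almost surely to a point $\theta_\infty$. With $\varepsilon_\phi=\min_\theta\|f_\theta-\lambda^*\|$, the limit $f_\infty=f_{\theta_\infty}$ satisfies*

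$$\|f_\infty-\lambda^*\|\le\sqrt H\,\varepsilon_\phi .$$

*Consequently, for every $k$ and $C=N/k$,*

$$J(\pi^{f_\infty}_{\le k})\ge J_C^*-2H^{3/2}\sqrt C\,\varepsilon_\phi-\frac{H^2}{2\sqrt k}.$$

The proof is in Appendix E. The error $\varepsilon_\phi$ concerns one target and is averaged over the data. Unlike a Bellman completeness error, it cannot increase when features are added.

## 7 Sample Complexity and the Limits of Stable Learning

We now ask how many samples the supervision stage needs, and whether another stable method could extract more from the same explorer.

### 7.1 Supervision stage: Reduction to regression

Let $\mathcal F$ be any class of score functions. An *online regression oracle* chooses a predictor $g^\ell$ before seeing the example $(x_\ell,y_\ell)$. For every sequence with labels in $[-2H^2,2H^2]^N$, it guarantees

$$\sum_{\ell=1}^n|g^\ell(x_\ell)-y_\ell|^2-\inf_{g\in\mathcal F}\sum_{\ell=1}^n|g(x_\ell)-y_\ell|^2\le\mathrm{Reg}(n).$$

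**Theorem 5 (Generalization Performance).** *Run the regression version on $n$ independent transitions, and let $\hat f$ be the average of the $n$ clipped predictors. Put $\varepsilon_{\mathcal F}=\inf_{g\in\mathcal F}\|g-\lambda^*\|$. For every $k$ and $C=N/k$,*

$$J_C^*-\mathbf E\,J(\pi^{\hat f}_{\le k})\le2H\sqrt C\left(\sqrt{\frac{\mathrm{Reg}(n)}n}+9H\varepsilon_{\mathcal F}\right)+\frac{H^2}{2\sqrt k}.$$

The proof is in Appendix F. The class need not be convex.

Because the loss is averaged over heads, running one scalar oracle per head costs no factor of $N$ in regret. Two standard scalar oracles give the following bounds (Cesa-Bianchi and Lugosi, 2006, Chapters 3 and 11).

- For a finite class $\mathcal G$ with values in $[0,H]$, exponential weights has regret at most $18H^4\log|\mathcal G|$.
- For $D$-dimensional features of norm at most $1$ and weights of norm at most $W$, the Vovk–Azoury–Warmuth forecaster has regret at most $W^2+4H^4D\log(1+n/D)$.

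Substituting the first bound into Theorem 5 gives a sample complexity.

**Corollary 1 (Sample Complexity).** *Let $C$ be a positive integer, $k=\lceil H^4/\epsilon^2\rceil$ and $N=Ck$. Suppose every head of $\lambda^*$ lies in a finite class $\mathcal G$ with values in $[0,H]$. Then*

$$n\ge\frac{288\,C\,H^6\log|\mathcal G|}{\epsilon^2}$$

*transitions suffice for expected return at least $J_C^*-\epsilon$.*

This has the same form as the bound for fitted $Q$-iteration under Bellman completeness (Chen and Jiang, 2019), with a different coverage constant. For linear classes, our realizability condition follows from a standard one.

**Proposition 1 (Realizability).** *If a linear space contains $Q^\pi$ for every stationary policy $\pi$, then it contains every head of $\lambda^*$, for every $\mu$ and $N$.*

The proof is in Appendix G. In particular, $\varepsilon_\phi=0$ in linear MDPs with separate heads.

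### 7.2 Exploration stage: What a stable backup can reach

A *backup* at state $s$ is a monotone map $B_s:\mathbb R^{\mathcal A\times N}\to\mathbb R^N$ that satisfies $B_s(\beta h+c)=\beta B_sh+c$ for all scalars $\beta\ge0$ and $c$. Maxima, quantiles, expectiles, expected maxima of sampled actions and $S$ are all backups. Write $Bf(s)=B_sf(s,\cdot)$. Backups are nonexpansive in the supremum norm, so $f=r+\gamma PBf$ has a unique solution.

To test stability, take the one-state MDP with zero rewards and explorer $\mu(\cdot\mid s)$. Run (5) from $\theta=1$, with $B_sf_\theta$ in place of the sorted vector. Call $B_s$ *divergent* if, for some discount below $1$ and some scalar feature, $\theta\to\infty$ almost surely for all sufficiently small step sizes as in Theorem 4.

**Theorem 6 (Optimality of Ranking).** *Suppose no $B_s$ is divergent, and let $f=r+\gamma PBf$. Then every set $I$ of $k$ heads satisfies*

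$$\frac1k\sum_{i\in I}\mathbf E_{s\sim\rho}\,(Bf)_i(s)\le J^*_{N/k}.$$

*The ranking backup is not divergent, and its top $k$ heads attain this bound to within $H^2/(2\sqrt k)$.*

The proof is in Appendix H. Setting $k=N=1$ in that proof shows that a stable backup with one head cannot exceed $J(\mu)$. Within this class, multiple heads and trajectory coverage are both necessary for stable improvement.

Two further limits apply to every learner that receives $n$ transitions, even if it knows $\mu$.

**Proposition 2 (Lower bounds).** *For every $n$, the following hold.*

*(a) There is a family of MDPs in which a known class of four functions contains both $Q^\mu$ and $Q^*$, and an optimal policy is $4$-covered. Yet every learner has expected loss at least $\gamma/8$ on some member.*

*(b) For every integer $C\ge2$ and $0<\varepsilon\le C^{-1/2}$, there is a family in which a known function is within $\varepsilon$ of $\lambda^*$. Yet every learner falls short of $J_C^*$ by at least $\sqrt C\varepsilon/4$ in expectation on some member.*

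The proof is in Appendix I. Part (a), which is in the spirit of Liu et al. (2026), shows that $\lambda^*$ cannot be replaced by the usual value functions. Part (b) shows that the factor $\sqrt C$ on the approximation error is sharp.

## 8 Conclusions

Ranking gives a control operator that contracts in the norm in which learning takes place. It yields a convergent TD method for arbitrary features, a reduction to regression without Bellman completeness, and a filter for good trajectories that is valid under stochastic dynamics. Our results are theoretical and concern a fixed explorer. We leave open the case of an explorer that changes during learning, and the case of logged data without an action sampler.

## Appendix A. Discussion of Existing Guarantees for Off-Policy Control

| Method | Representation | Coverage | Computation |
|---|---|---|---|
| Chen and Jiang (2019) | Closed under backups | All policies, state-action | Regression |
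| Xie et al. (2021) | Closed under backups | One policy, state-action | Minimax |
| Xie and Jiang (2021) | $Q^*$ | All transition kernels and actions | Tournament |
| Zhan et al. (2022) | Value and density ratio | One policy, state-action | Minimax |
| Tkachuk et al. (2024); Zheng (2026) | Every $Q^\pi$ linear | All policies | Efficient in Zheng (2026) |
| Importance-weighted search | A good policy | One policy, trajectory | Nonconvex policy search |
| RTD | $\lambda^*$ | One policy, trajectory | TD or online regression |

*Table 2: Assumptions for off-policy control.*

RTD does not dominate every row. Several methods need only state-action coverage, and importance weighting reaches covered policies statistically if its objective can be optimized globally. What distinguishes RTD is that bootstrapped regression succeeds when only one fixed value-type function is representable.

## Appendix B. Proof of Theorem 1

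Sorting is monotone and commutes with adding constants. Hence $\mathcal R$ is a $\gamma$-contraction in the supremum norm and has a unique fixed point. It preserves the closed set of functions with ordered heads in $[0,H]$, so the fixed point lies in that set.

Sorting preserves norms. By the rearrangement inequality, it does not decrease inner products. Therefore

$$|\operatorname{sort}z-\operatorname{sort}z'|\le|z-z'|. \tag{7}$$

Use the same proposals for $f$ and $g$. By Jensen's inequality and (7),

$$|Sf(s)-Sg(s)|^2\le\frac1N\sum_j\mathbf E\big(f_j(s,b_j)-g_j(s,b_j)\big)^2=\mathbf E_{a\sim\mu(\cdot\mid s)}|f(s,a)-g(s,a)|^2.$$

Applying Jensen's inequality to $P$, and then (1), gives

$$\|\mathcal Rf-\mathcal Rg\|^2\le\gamma^2\,\mathbf E_{dP_\mu}|Sf-Sg|^2\le\gamma\,\mathbf E_d|Sf-Sg|^2\le\gamma\|f-g\|^2.$$

This proves (2). Inequality (3) follows from Cauchy–Schwarz and $1-\sqrt\gamma\ge(1-\gamma)/2$. ∎

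## Appendix C. Proof of Theorem 2

At state $s$, let $\sigma(i)$ be the head with the $i$-th largest score. For $\mu(a\mid s)>0$, define

$$K_{s,a}(i\mid j)=\Pr(\sigma(i)=j\mid b_j=a).$$

Since $\sigma$ is a permutation, $\sum_iK_{s,a}(i\mid j)=1$. This is the backward kernel of Definition 4.

The ranking policy with index $i$ plays $a$ and moves to index $j$ with probability $\mu(a\mid s)K_{s,a}(i\mid j)$. If $i_0$ is uniform, the joint probability of $\tau_T$ and $i_0,\dots,i_{T+1}$ is therefore

$$p_\mu(\tau_T)\cdot\frac1N\prod_{t=0}^TK_{s_t,a_t}(i_t\mid i_{t+1}). \tag{8}$$

Expression (8) is also their joint probability under Definition 4. So in that procedure too, $i_0$ is uniform and the trajectory given $i_0=i$ follows $\pi_i^f$. The likelihood ratio of $\pi^f_{\le k}$ is $(N/k)\Pr(i_0\le k\mid\tau_T)\le N/k$. ∎

We record one consequence. Summing (8) over $i_0,i_1,\dots,i_T$, in that order, leaves $p_\mu(\tau_T)/N$. Thus

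$$\text{if $i_0$ is uniform, then }(s_t,i_t)\sim\rho P_\mu^t\times\mathrm{Unif}\{1,\dots,N\}\text{ for every }t. \tag{9}$$

## Appendix D. Proof of Theorem 3

The upper bound holds because $\pi^f_{\le k}$ is $C$-covered. For the lower bound, let $v=S\lambda^*$, so that $\lambda^*=r+\gamma Pv$. Put $\bar v_k=\frac1k\sum_{i\le k}\mathbf E_\rho v_i$.

**Step 1: the ranking policy nearly earns $\bar v_k$.** At state $s$, let $z_j=\lambda^*_j(s,b_j)$ and $\hat z_j=f_j(s,b_j)$. Let $\sigma$ be the permutation that sorts $\hat z$, and put $\Delta_i(s)=\mathbf E[z_{\sigma(i)}-z_{(i)}]$. By (7),

$$|z\circ\sigma-\operatorname{sort}z|\le|z\circ\sigma-\hat z\circ\sigma|+|\operatorname{sort}\hat z-\operatorname{sort}z|\le2|z-\hat z|.$$

Hence $\mathbf E_d|\Delta|^2\le4\|f-\lambda^*\|^2$.

Under the ranking policy,

$$\mathbf E\big[r(s_t,a_t)+\gamma v_{i_{t+1}}(s_{t+1})-v_{i_t}(s_t)\ \big|\ s_t,i_t\big]=\Delta_{i_t}(s_t).$$

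Telescoping, and writing the result in terms of a uniform $i_0$, gives

$$J(\pi^f_{\le k})-\bar v_k=C\sum_t\gamma^t\,\mathbf E\big[\mathbf 1\{i_0\le k\}\,\Delta_{i_t}(s_t)\big].$$

Cauchy–Schwarz and (9) now yield

$$\big|J(\pi^f_{\le k})-\bar v_k\big|\le C\sqrt{H/C}\,\sqrt{H\,\mathbf E_d|\Delta|^2}\le2H\sqrt C\,\|f-\lambda^*\|. \tag{10}$$

**Step 2: $\bar v_k$ nearly dominates every policy.** We use the likelihood ratio as a budget, as in dynamic programming for conditional value-at-risk (Chow et al., 2015). Fix a policy $\pi$. Along a trajectory of $\mu$, define

$$x_0=k,\qquad x_{t+1}=kZ_t\,\mathbf 1\{Z_0,\dots,Z_t\le C\}\in[0,N].$$

Let $h_t$ be the history up to $s_t$. Then $\mathbf E_\mu[x_{t+1}\mid h_t]\le x_t$. A change of measure gives

$$\mathbf E_\mu\sum_t\gamma^tx_{t+1}\,r(s_t,a_t)=kJ_C(\pi). \tag{11}$$

For $x\in[0,N]$, let $w_j(x)=\min\{1,(x-j+1)_+\}$. These weights sum to $x$ and fill the first coordinates. Put $M_t=\sum_jw_j(x_t)v_j(s_t)$.

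Condition on $h_t$, so that $x_{t+1}=\xi(a_t)$ for a function $\xi$. Draw proposals at $s_t$ and set

$$z_j=\lambda_j^*(s_t,b_j),\qquad\omega_j=w_j(\xi(b_j)),\qquad X=\sum_j\omega_j.$$

The $\omega_j$ are independent and lie in $[0,1]$. So $\operatorname{Var}X\le\mathbf EX=\mathbf E_{a\sim\mu}\,\xi(a)\le x_t$, and

$$\mathbf E(X-x_t)_+\le\tfrac12\mathbf E|X-\mathbf EX|\le\tfrac12\sqrt{x_t}.$$

A total weight $X$ earns the most when it is placed on the largest scores. All scores lie in $[0,H]$, so

$$\sum_j\omega_jz_j\le\sum_jw_j(X)z_{(j)}\le\sum_jw_j(x_t)z_{(j)}+H(X-x_t)_+.$$

Take expectations. Each $b_j$ has the conditional law of $a_t$, and $\lambda^*=r+\gamma Pv$. We obtain

$$\mathbf E_\mu\big[x_{t+1}\,r(s_t,a_t)+\gamma M_{t+1}\mid h_t\big]\le M_t+\tfrac H2\sqrt{x_t}.$$

Multiply by $\gamma^t$, take expectations and sum over $t$. Use (11), the bound $\mathbf E\sqrt{x_t}\le\sqrt k$, and $\mathbf EM_0=k\bar v_k$. This gives $kJ_C(\pi)\le k\bar v_k+H^2\sqrt k/2$. Since $\pi$ was arbitrary,

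$$\bar v_k\ge J_C^*-\frac{H^2}{2\sqrt k}. \tag{12}$$

Combining (10) and (12) proves (4). ∎

## Appendix E. Proof of Theorem 4

Given Theorem 1, the argument follows Tsitsiklis and Van Roy (1997, 1999). By (1), every pair $(s,a)$ used in an update has $d(s)\mu(a\mid s)>0$. The updates lie in the span of the features of these pairs. They depend only on the component of $\theta$ in that span. We restrict to the span, on which $\|f_\theta\|$ is a norm of $\theta$.

**The limit.** Let $\Pi$ be the orthogonal projection onto $\{f_\theta\}$ in the data norm. By (2), $\Pi\mathcal R$ is a contraction, so it has a unique fixed point $f_\infty=f_{\theta_\infty}$. By Pythagoras,

$$\|f_\infty-\lambda^*\|^2=\|\Pi\mathcal Rf_\infty-\Pi\mathcal R\lambda^*\|^2+\varepsilon_\phi^2\le\gamma\|f_\infty-\lambda^*\|^2+\varepsilon_\phi^2.$$

This gives the error bound. Theorem 3 then gives the performance bound.

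**The mean direction.** Write (5) as $\theta_{\ell+1}=\theta_\ell+\alpha_\ell G_\ell$, and let $s_\ell$ be the state at which update $\ell$ is made. Let $g(\theta,s)$ be the conditional mean of $G_\ell$ given $\theta_\ell=\theta$ and $s_\ell=s$. Put $\bar g(\theta)=\mathbf E_d\,g(\theta,s)$.

The residual $\mathcal Rf_\infty-f_\infty$ is orthogonal to the features. So (3) gives a constant $c>0$ with

$$(\theta-\theta_\infty)^\top\bar g(\theta)=\langle f_\theta-f_\infty,\ \mathcal Rf_\theta-f_\theta\rangle\le-c\|\theta-\theta_\infty\|_2^2. \tag{13}$$

**The noise.** In each sampling scheme, $(s_\ell)$ is a finite Markov chain whose kernel $M$ has the unique stationary distribution $d$. Hence $I-M+\mathbf 1d^\top$ is invertible, and

$$u(\theta,\cdot)=(I-M+\mathbf 1d^\top)^{-1}\big(g(\theta,\cdot)-\bar g(\theta)\big)$$

solves the Poisson equation $g+Mu=u+\bar g$. By (7), both $g$ and $u$ are Lipschitz in $\theta$.

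Put $e_\ell=\theta_\ell-\theta_\infty$, $E_\ell=1+\|e_\ell\|_2^2$ and $\psi(\theta,s)=(\theta-\theta_\infty)^\top u(\theta,s)$. Below, $\kappa$ denotes deterministic constants. For every $s$,

$$\|G_\ell\|_2^2\le\kappa E_\ell,\qquad|\psi(\theta_\ell,s)|\le\kappa E_\ell,\qquad|\psi(\theta_{\ell+1},s)-\psi(\theta_\ell,s)|\le\kappa\alpha_\ell E_\ell.$$

Define $L_\ell=E_\ell+2\alpha_\ell\psi(\theta_\ell,s_\ell)$. For all large $\ell$, we have $L_\ell\ge E_\ell/2$. Let $\beta_\ell=\alpha_\ell^2+\alpha_\ell-\alpha_{\ell+1}$, which is summable. Conditionally on the past, for large $\ell$,

$$\begin{aligned}\mathbf E_\ell L_{\ell+1}&\le E_\ell+2\alpha_\ell\,e_\ell^\top(g+Mu)(\theta_\ell,s_\ell)+\kappa\beta_\ell E_\ell\\&\le(1+2\kappa\beta_\ell)L_\ell-2c\alpha_\ell\|e_\ell\|_2^2.\end{aligned}$$

The second line uses the Poisson equation and (13).

For a nonnegative process satisfying such an inequality, the theorem of Robbins and Siegmund (1971) states that, almost surely, $L_\ell$ converges and $\sum\alpha_\ell\|e_\ell\|_2^2<\infty$. Since $L_\ell/E_\ell\to1$, the norms $\|e_\ell\|_2$ converge. Their limit is zero because $\sum\alpha_\ell=\infty$. ∎

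## Appendix F. Proof of Theorem 5

Regret analyses of TD go back to Schapire and Warmuth (1996). Here the factor $2H$ in (6) converts square-loss regret into distance from the target.

Let $f^\ell$ be the clipped predictor in round $\ell$. Both $f^\ell$ and $Y$ have coordinates in $[0,H]$, so the labels lie in $[-2H^2,2H^2]^N$.

Clipping does not increase the oracle's loss. If a raw coordinate exceeds $H$, its clipped value is $H$, and its label (6) is at most $H$. If a raw coordinate is negative, its clipped value is $0$ and its label is nonnegative. So the regret bound also holds for the predictors $f^\ell$.

Fix $g\in\mathcal F$ and put $\varepsilon=\|g-\lambda^*\|$. By (2), $\|g-\mathcal Rg\|\le2\varepsilon$. Given the past and $x_\ell=(s,a)$, the mean of $Y$ is $\mathcal Rf^\ell(s,a)$. Expanding the squares and applying (3) gives

$$\begin{aligned}\mathbf E_\ell\Big[|f^\ell(x_\ell)-y_\ell|^2-|g(x_\ell)-y_\ell|^2\Big]&=4H\langle f^\ell-g,\ f^\ell-\mathcal Rf^\ell\rangle-\|f^\ell-g\|^2\\&\ge\|f^\ell-g\|^2-8H\varepsilon\,\|f^\ell-g\|.\end{aligned}$$

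Let $q^2=\frac1n\sum_\ell\mathbf E\|f^\ell-g\|^2$. Summing over $\ell$ and using Cauchy–Schwarz gives $q^2\le8H\varepsilon q+\mathrm{Reg}(n)/n$. Hence $q\le8H\varepsilon+\sqrt{\mathrm{Reg}(n)/n}$.

By convexity of the norm,

$$\mathbf E\|\hat f-\lambda^*\|\le q+\varepsilon\le9H\varepsilon+\sqrt{\mathrm{Reg}(n)/n}.$$

Take the infimum over $g$ and apply Theorem 3. ∎

## Appendix G. Proof of Proposition 1

We separate the states at which actions matter, as in the state-skipping argument used by Tkachuk et al. (2024). Let $\mathcal L$ be the linear space. Let $U$ be the set of states $s$ at which $Q^\pi(s,\cdot)$ is nonconstant for some stationary $\pi$. Since $Q^\pi$ is a rational function of $\pi$, a generic policy $\pi_0$ has this property at all $s\in U$ simultaneously.

For $s\in U$, let $\pi_s$ agree with $\pi_0$ except at $s$. At $s$ it plays an action $a$ with $Q^{\pi_0}(s,a)\ne V^{\pi_0}(s)$. Then $V^{\pi_s}\ne V^{\pi_0}$. The vector $(I-\gamma P_{\pi_0})(V^{\pi_s}-V^{\pi_0})$ is therefore nonzero, and it vanishes away from $s$.

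It follows that every $V$ satisfying the Bellman equation of $\pi_0$ outside $U$ is an affine combination of $V^{\pi_0}$ and the $V^{\pi_s}$. For such a $V$, the function $r+\gamma PV$ is the same affine combination of action-value functions. It thus lies in $\mathcal L$ and does not depend on the action outside $U$.

Let $\mathcal R'$ be the operator that ranks at states in $U$ and averages each head under $\pi_0$ elsewhere. It is a contraction in the supremum norm and preserves the ordering of heads. So it has a fixed point $f$ with ordered heads. By the previous paragraph, each $f_i$ lies in $\mathcal L$ and does not depend on the action outside $U$. Sorting therefore changes nothing outside $U$, and $\mathcal Rf=\mathcal R'f=f$. Hence $f=\lambda^*$. ∎

## Appendix H. Proof of Theorem 6

For $h\in\mathbb R^{\mathcal A\times N}$, write $\bar h=\mathbf E_{a\sim\mu(\cdot\mid s)}\frac1N\sum_ih_i(a)$. Write $\overline{B_sh}$ for the average coordinate of $B_sh$.

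**Step 1: a backup that increases some mean is divergent.** Suppose $\overline{B_sh}>\bar h$. Use the scalar feature $\phi=1+\delta h$ with $\delta>0$, and a discount $\gamma'$. For $\theta>0$, the update multiplies $\theta$ by $1+\alpha_\ell\zeta(a)$, where

$$\zeta(a)=\frac1N\sum_i\phi_i(a)\big(\gamma'(B_s\phi)_i-\phi_i(a)\big).$$

At $\gamma'=1$, we have $\mathbf E\zeta=\delta(\overline{B_sh}-\bar h)+O(\delta^2)$. Choose $\delta$ small, and then $\gamma'<1$ close to $1$, so that $\mathbf E\zeta>0$.

If the step sizes satisfy $\alpha_\ell\max_a|\zeta(a)|\le1/2$, then $\theta$ stays positive and

$$\log\theta_{n+1}\ge\sum_{\ell\le n}\alpha_\ell\zeta(a_\ell)-\sum_{\ell\le n}\alpha_\ell^2\zeta(a_\ell)^2.$$

The martingale $\sum\alpha_\ell(\zeta(a_\ell)-\mathbf E\zeta)$ is bounded in $L^2$ and hence converges. So $\theta_n\to\infty$ almost surely.

**Step 2: a mean bound implies a tail bound.** By Step 1, $\overline{B_sh}\le\bar h$ for all $s$ and $h$. We use the truncation argument of Crandall and Tartar (1980). For every scalar $c$, monotonicity and equivariance give $(B_sh-c)_+\le B_s\big((h-c)_+\big)$. Hence

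$$\sum_i\big((B_sh)_i-c\big)_+\le\mathbf E_\mu\sum_i\big(h_i(a)-c\big)_+.$$

Let $w\in[0,1]^N$ have sum $x$. Choose a threshold $c$ and weights $\omega_i(a)\in[0,1]$ with $\mathbf E_\mu\sum_i\omega_i(a)=x$, such that $\omega=1$ where $h>c$ and $\omega=0$ where $h<c$. Then

$$w\cdot B_sh\le xc+\sum_i\big((B_sh)_i-c\big)_+\le xc+\mathbf E_\mu\sum_i\big(h_i(a)-c\big)_+=\mathbf E_\mu\big[\omega(a)\cdot h(a)\big]. \tag{14}$$

**Step 3: the weights define a covered policy.** Start from $w_0=\mathbf 1_I$. At time $t$, apply (14) with $w=w_t$ and $h=f(s_t,\cdot)$, and set $w_{t+1}=\omega(a_t)$. Let $x_t$ be the sum of the coordinates of $w_t$.

Define $\pi$ to play $a$ with probability $\mu(a\mid s_t)\sum_i\omega_i(a)/x_t$. This policy never reaches $x_t=0$, and its likelihood ratio is $Z_t=x_{t+1}/k\le N/k$. By (14) and $f=r+\gamma PBf$,

$$w_t\cdot Bf(s_t)\le\mathbf E_\mu\big[x_{t+1}\,r(s_t,a_t)+\gamma\,w_{t+1}\cdot Bf(s_{t+1})\mid h_t\big].$$

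Telescoping gives $\sum_{i\in I}\mathbf E_\rho(Bf)_i\le kJ(\pi)\le kJ^*_{N/k}$.

Finally, replacing the sorted vector in (5) by its expectation leaves the proof of Theorem 4 unchanged. So $S$ is not divergent, and it attains the bound up to the stated error by (12). ∎

## Appendix I. Proof of Proposition 2

In both constructions the initial state is uniform on $4n$ states. Each initial state $s$ has an independent, uniformly random hidden action $b(s)$. At least three quarters of the initial states are absent from the data, and the data reveal nothing about their hidden actions. After the steps described, the process enters an absorbing state with zero reward. It suffices to bound the loss averaged over the hidden choices.

**(a)** The actions are $0$, $1$ and $2$, and $b(s)\in\{1,2\}$. The first step pays nothing. Action $b(s)$ leads to a state $\mathsf g$, and the other actions lead to a state $\mathsf z$.

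- At the initial states and at $\mathsf g$, the explorer is uniform on $\{1,2\}$.
- At $\mathsf g$, action $1$ pays $1$ and the others pay $0$.
- At $\mathsf z$, the explorer plays action $0$, which pays $1/2$. A uniformly random hidden action $c\in\{1,2\}$ pays $1$, and the remaining action pays $0$.

At every initial state, $Q^\mu\equiv\gamma/2$ and $Q^*\equiv\gamma$. Both functions therefore depend only on $c$, and four functions suffice. Playing $b(s)$ and then action $1$ is optimal and $4$-covered.

The learner reaches $\mathsf z$ with probability at least $3/8$. Its data are independent of $c$, so it earns $1/2$ there on average. Its expected loss is at least $3\gamma/16\ge\gamma/8$.

**(b)** There are $C$ actions and the explorer is uniform. Action $b(s)$ pays $\Delta=\sqrt C\varepsilon$, and the others pay $0$. Every head of $\lambda^*$ equals $r$, so the zero function has error at most $\Delta/\sqrt C=\varepsilon$.

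Playing $b(s)$ is $C$-covered and earns $\Delta$. On each unseen state, the learner loses $\Delta(1-1/C)\ge\Delta/2$ on average. Its expected loss is at least $3\Delta/8\ge\sqrt C\varepsilon/4$. ∎
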